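\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimality of bang-ride selector control over all horizons is undecidable for linear monotone systems with two outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bang-ride selector applies, at each time, the largest input that the constraints allow. We ask for which plants this policy is optimal under all positive constant limits and over all horizons. The plants are discrete-time positive linear systems with direct feedthrough, started from rest, and the reward is the total input. With one constrained output, we show that the selector is optimal if and only if the input that holds the output at a positive constant never becomes negative. With two constrained outputs, we prove that the question is undecidable. This holds in a fixed state dimension, and for plants in which the selector is optimal for each output separately. With three outputs and prescribed limits, no algorithm can even distinguish a selector that is optimal at every horizon from one that, at some horizon, does worse than applying no input.
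\end{abstract}

\section{INTRODUCTION}

Many constrained processes are run by a simple rule: each limit has its own controller, and a selector passes the smallest of the proposed inputs to the plant. The rule is standard in process control~\cite{skogestad}. Its ideal form, in which some constraint holds with equality at every time, is called bang-ride control. The constant-current constant-voltage (CCCV) protocol for batteries is the best-known example. Since the rule needs no online optimization, one would like to know exactly which plants it controls optimally.

Taghavian, Drummond and Johansson~\cite{source} posed this question for monotone systems. They showed that monotonicity alone is not enough, and they gave two answers for linear problems. The first is a necessary and sufficient condition for one given horizon and one given set of limits~\cite[Theorem~2]{source}. The second is a property of the plant alone: if all impulse responses are decreasing, then bang-ride control is optimal whatever the limits and the horizon~\cite[Theorem~3]{source}. The second kind of answer is the one a designer needs, but this condition is only sufficient. It is natural to look for a weaker condition on the plant that is also necessary.

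\subsection{Contributions}

We determine how far this search can succeed for positive linear plants with direct feedthrough that start from rest, have positive constant limits, and are rewarded for their total input.

For one output, there is an exact condition: the step response of the inverse plant must be non-negative (Theorem~\ref{thm:one}). If the impulse response also converges exponentially to a positive value, then optimality over all horizons for one pair of limits implies the same for every pair.

Our main result is that, for two outputs, no algorithm decides whether bang-ride control is optimal for all limits and horizons (Theorem~\ref{thm:two}). The state dimension, the state equation and the first output can all be fixed. Both impulse responses can be kept within $10^{-6}$ of that of a pure integrator, and each output can be made to satisfy the condition of Theorem~\ref{thm:one}. Consequently, every family of mechanically verifiable sufficient conditions misses some plants (Corollary~\ref{cor}).

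The loss of reward in this construction can be very small. With a third output and prescribed limits, we show that exact optimality cannot be distinguished from a large negative reward (Theorem~\ref{thm:three}).

Section~\ref{sec:problem} states the problem and reviews related work. Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:three} treat one, two and three outputs. Section~\ref{sec:battery} interprets the results for fast charging, and Section~\ref{sec:end} concludes.

\subsection{Notation}

Inequalities hold entry by entry, and $a^+=\max\{a,0\}$. Sequences vanish at negative times unless stated otherwise. We identify a sequence $K$ with the power series $K(z)=\sum_tK_tz^t$, so that $z$ is the delay and products are convolutions. We write $\|K\|=\sum_t|K_t|$.

\section{LINEAR MONOTONE OPTIMAL CONTROL PROBLEMS}\label{sec:problem}

A \emph{plant} is a system with one input and $p$ outputs,
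\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad y_{i,t}=C_ix_t+D_iu_t,\qquad x_0=0,
\end{equation}
where $A,B,C_i\ge0$ and $D_i>0$. We write $y_i=G_iu$, where $G_i=\sum_tg_{i,t}z^t$ is the non-negative impulse response. Given a horizon $T$ and positive limits $u_{\max},b_1,\dots,b_p$, the problem is
\begin{equation}\label{eq:problem}
\begin{array}{rl}
\underset{u}{\text{maximize}} & J_T(u)=\sum_{t=0}^Tu_t\\[2pt]
\text{subject to} & u_t\le u_{\max},\quad y_{i,t}\le b_i\qquad(0\le t\le T,\ 1\le i\le p).
\end{array}
\end{equation}
This is a monotone optimal control problem in the sense of~\cite{source}. As in that paper, the input has no lower limit. The bang-ride input is
\begin{equation}\label{eq:selector}
u^{br}_t=\min\Big\{u_{\max},\ \frac{b_1-C_1x_t}{D_1},\ \dots,\ \frac{b_p-C_px_t}{D_p}\Big\}.
\end{equation}
It is the only feasible input that makes a constraint active at every time, and it does not depend on $T$.

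\begin{definition}
A plant is \emph{selector-optimal} if $u^{br}$ solves \eqref{eq:problem} for all positive limits and all horizons.
\end{definition}

\subsection{Related problems}

Bang-ride optimality has been established for single-particle battery models~\cite{park} and for diffusion-limited transport~\cite{mannattil}. The role of monotonicity was identified in~\cite{drummond}. Shi et al.~\cite{shi} study when the largest feasible input satisfies Pontryagin's necessary conditions, and relate this to external positivity of the costate dynamics. Theorem~\ref{thm:one} is close in spirit to that observation. For a finite non-negative matrix, optimality of the greedy algorithm for all right-hand sides is characterized in~\cite{faigle}. In \eqref{eq:problem}, by contrast, the right-hand sides are constant in time and the size of the program is unbounded.

Piecewise linear systems can simulate universal machines~\cite{siegelmann,koiran}. This makes stability of saturated systems~\cite{blondel} and reachability under neural network control~\cite{schilling} undecidable, although some reachability questions for Bellman operators are decidable~\cite{varonka}. Lemma~\ref{lem:network} below is a standard simulation of this type. We also borrow the idea of folding a network into one nonlinear element with many delays~\cite{cosnard,stelzer}.

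These results do not settle our question. The controller \eqref{eq:selector} is dictated by a positive plant, and the initial state is zero. The property in question compares one trajectory with all feasible ones. Moreover, it must hold for every choice of limits, and most choices corrupt the simulation. The main work below is to show that a corrupted simulation never destroys optimality.

\section{PLANTS WITH ONE OUTPUT}\label{sec:one}

Consider first the plant $y_t=(y_{t-1}+y_{t-2})/2+u_t$. Its impulse response $1,\frac12,\frac34,\frac58,\dots$ oscillates, so \cite[Theorem~3]{source} does not apply. The input that holds its output at $1$ is $1,\frac12,0,0,\dots$, and the next theorem shows that this makes the plant selector-optimal.

For a general plant with one output, the input that holds the output at $1$ is
\[
\mu=\frac1{(1-z)G}.
\]
The sequence of rewards $J=u/(1-z)$ then satisfies $J=\mu y$.

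\begin{theorem}\label{thm:one}
A plant \eqref{eq:plant} with one output is selector-optimal if and only if $\mu\ge0$. If $g_t$ converges exponentially to some $\gamma>0$, then $\mu\ge0$ is also necessary for $u^{br}$ to be optimal over all horizons at any single pair of positive limits.
\end{theorem}

\begin{proof}
Let $\mu\ge0$, and let $s$ be the step response of the plant. The sequence $d_t=(u_{\max}s_t-b)^+$ is non-negative and non-decreasing. Hence the input
\[
u^\circ=\frac{u_{\max}}{1-z}-\mu(1-z)d
\]
satisfies $u^\circ_t\le u_{\max}$, with equality as long as $d_t=0$. Its output is $y^\circ_t=\min\{u_{\max}s_t,b\}$, which equals $b$ when $d_t>0$. Thus $u^\circ=u^{br}$. Every feasible input has $y\le y^\circ$, and so $J=\mu y\le\mu y^\circ$.

For the converse, suppose that $u^{br}_t<u_{\max}$ on $[t_0,t_0+k]$. Consider the input whose output equals the bang-ride output, except that it is lower by $\delta$ at time $t_0$. For small $\delta>0$, this input is feasible up to $T=t_0+k$, and it changes the reward by $-\delta\mu_k$. Optimality at this horizon therefore requires $\mu_k\ge0$. For a selector-optimal plant, we apply this with $t_0=0$ and $u_{\max}>b\max_{t\le k}\mu_t$.

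For the last claim, it is enough to show that optimality over all horizons forces $u^{br}_t\to0$. The input $\hat u_t=(b/\gamma)(1-\theta)\theta^t$ has the output
\[
\hat y_t=b-b\theta^{t+1}+O\big((1-\theta)\theta^t\big),
\]
uniformly in $t$ as $\theta\uparrow1$. Fix $\theta<1$ close enough to $1$ that $\hat u$ is feasible at all times. By optimality, $\eta_T=J_T(u^{br})-J_T(\hat u)\ge0$. Also
\[
\sum_{k=0}^Tg_k\eta_{T-k}=\sum_{t=0}^T(y^{br}_t-\hat y_t)\le\sum_{t=0}^\infty(b-\hat y_t)<\infty .
\]
Since $g\ge0$ and $g_k\ge\gamma/2$ for large $k$, the sequence $\eta$ is summable. Hence $u_t^{br}=\hat u_t+\eta_t-\eta_{t-1}\to0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:one} removes both the switching and the limits from the question. What remains is the sign of one linear recurrence sequence, which is an instance of the classical Positivity Problem~\cite{ouaknine}. We make no new algorithmic claim about that problem.
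\end{remark}

\section{PLANTS WITH TWO OUTPUTS}\label{sec:two}

We use plants with $y_2=(1-K)y_1$, where $K$ is a polynomial with small coefficients. Once the input has left its limit, the slack $e$ of the first output obeys
\[
e_t=\Big(\beta+\sum_{\ell\ge1}K_\ell e_{t-\ell}\Big)^+,
\]
where the bias $\beta$ is set by the output limits. The argument has three parts. First, we choose $K$ so that this recurrence simulates a universal machine when $\beta=0$ and $u_{\max}$ is large. Second, we choose $G_1$ so that optimality can be lost only through one switching pattern, which the simulation produces when the machine halts. Third, we show that no limits produce this pattern if the machine runs forever. The reason is that the simulation decays so quickly that a bias passes from negligible to dominant in fewer steps than the pattern needs.

\subsection{From a machine to a network}

A counter machine has finitely many counters with values in $\mathbb N_0$. Each instruction increments a counter, or branches on whether a counter is zero and decrements it if it is not, or halts. There is a counter machine $\mathcal M$ such that the set of $c\in\mathbb N_0$ for which $\mathcal M$ halts, when started with counters $(c,0,\dots,0)$, is complete among recursively enumerable sets~\cite{minsky}. In particular, this set is undecidable. We fix such a machine.

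\begin{lemma}\label{lem:network}
There are an integer $\nu\geq4$, a vector $\xi(0)\in\{0,1\}^\nu$ with $\xi_1(0)=0$, and rational matrices $W=W(c)$, computable from $c$, with zero diagonal and $|W_{ij}|\le8\nu+1$, such that the solution of $\xi(m+1)=(W\xi(m))^+$ has the following properties.
\begin{itemize}
\item[1)] For all $m$, we have $\xi_2(m)=\xi_3(m)=\xi_4(m)=1$, $\xi_1(m)\le8\nu$, and $\xi_i(m)\le1$ for $i\ge2$.
\item[2)] If $\mathcal M$ does not halt on $c$, then $(W\xi(m))_1=-1$ for all $m$.
\item[3)] If $\mathcal M$ halts on $c$, then there is $m^\star\ge5$ with $\xi_1(m^\star)=8\nu$ and $\xi_1(m)=0$ for $m<m^\star$.
\end{itemize}
\end{lemma}

\begin{proof}
We call coordinate $1$ the \emph{alarm} and coordinates $2,3,4$ the \emph{clocks}. The clocks start at $1$ and copy one another cyclically. They supply all constant terms below.

Prepend to $\mathcal M$ one instruction that adds $c$ to the first counter, so that all counters start at zero. Represent the current instruction by indicators $s_k$, and a value $v$ of counter $j$ by $r_j=2^{-v}$. A transition $\vartheta$ multiplies $r_j$ by a factor $\alpha_{\vartheta j}\in\{2^{-c},\frac12,1,2\}$. We use four layers, each computed from the preceding one in cyclic order.
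\begin{itemize}
\item Layer 1 copies $s_k$ and $r_j$ from layer 0, and computes the zero tests $\zeta_j=(2r_j-1)^+$.
\item Layer 2 copies $r_j$, and computes the indicator $\chi_\vartheta$ of each transition. For a transition out of instruction $k$, this is $s_k$, $(s_k+\zeta_j-1)^+$ or $(s_k-\zeta_j)^+$, according to its condition.
\item Layer 3 copies $\chi_\vartheta$, and computes $r_{\vartheta j}=(\alpha_{\vartheta j}r_j+2\chi_\vartheta-2)^+=\chi_\vartheta\alpha_{\vartheta j}r_j$.
\item Layer 0 computes $r_j=\sum_\vartheta r_{\vartheta j}$, and $s_k$ as the sum of $\chi_\vartheta$ over the transitions into $k$.
\end{itemize}
Initially, layer 0 holds the starting configuration and the other layers are zero. A zero layer produces a zero layer. Hence layer 0 holds the successive configurations at $m=0,4,8,\dots$, and is zero at all other times. The alarm computes $((8\nu+1)s_{\rm halt}-1)^+$ from layer 0, and no coordinate reads it.
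\end{proof}

\subsection{From the network to a plant}

We give each coordinate its own time slot within a period $P$. Let
\[
\pi_1=1,\quad\pi_2=2,\quad\pi_i=1+100^{i-2}\ \ (3\le i\le\nu),\qquad R=\pi_\nu+1,\quad P=8R,\quad L=12R .
\]
Call an integer \emph{free} if it is not congruent modulo $P$ to any difference $\pi_i-\pi_j$, including $0$.

\begin{lemma}\label{lem:slots}
The differences $\pi_i-\pi_j$ with $i\ne j$ are distinct. The integers $2,\dots,24$ and $L,\dots,L+R+1$ are free, and so is at least one of any four consecutive integers. If $r$ is not congruent modulo $P$ to any $\pi_i$, then $r-\pi_k$ is free for some $k\in\{2,3,4\}$.
\end{lemma}

\begin{proof}
A sum of three slots lies in $(0,P)$, and its expansion in base $100$ determines the three indices as a multiset. This gives the first claim. Every difference lies in $(-R,R)$ and is congruent to $0$ or $\pm1$ modulo $100$, which gives the second.

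For the third, suppose that $r\equiv\pi_k+\pi_i-\pi_j$ modulo $P$. By the assumption on $r$, we have $j\notin\{k,i\}$. If also $r\equiv\pi_{k'}+\pi_{i'}-\pi_{j'}$, then $\pi_k+\pi_i+\pi_{j'}=\pi_{k'}+\pi_{i'}+\pi_j$. This forces $j'=j$ and $k'\in\{k,i\}$. Thus at most two indices $k'$ make $r-\pi_{k'}$ non-free.
\end{proof}

From now on, $\Gamma$ denotes a constant that depends only on $\nu$ and may change between occurrences. The parameter $\rho>0$ is rational and small enough, in terms of $\nu$ alone, for the finitely many estimates below. In particular, one value of $\rho$ serves for all $c$.

Set $K_0=0$, and for $1\le\ell\le L$ set
\begin{equation}\label{eq:K}
K_\ell=\begin{cases}
W_{ij}\,\rho^\ell,&\ell=P+\pi_i-\pi_j,\ i\ne j,\\
-\rho^\ell,&\ell\text{ free},\ \ell<4R,\\
-\rho^{\ell-4},&\ell\text{ free},\ \ell\ge4R,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
The first line carries the network. The free lags suppress activity outside the slots.

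The remaining coefficients load the vector $\xi(0)$. Call $t$ a \emph{seed} if $t=L+\pi_i$ and $\xi_i(0)=1$. Seeds lie in $[L+2,L+R-1]$ and are at least $99$ apart. For $t\ge L$, define
\begin{equation}\label{eq:f}
f_t=\begin{cases}
\rho^{t+1},&t\text{ is a seed},\\
-2\rho^{t},&t-1\text{ is a seed},\\
-\rho^{t+1},&\text{for all other }t\le L+R,\\
0,&t>L+R,
\end{cases}
\end{equation}
and set $K_\ell=f_{\ell-1}-f_\ell$ for $\ell>L$. Then $K$ has degree at most $L+R+1$, and $f_t=\sum_{\ell>t}K_\ell$ for $t\ge L$. We use this formula to define $f_t$ for $0\le t<L$ as well.

For $\ell>L$, the coefficient $K_\ell$ is positive only if $\ell-1$ is a seed, and it then equals $3\rho^\ell$. Inspection of \eqref{eq:K} and \eqref{eq:f} now gives
\begin{equation}\label{eq:Kbounds}
K_\ell\le0\ \ (\ell\le7R),\qquad-\Gamma\rho^{\ell-4}\le K_\ell\le\Gamma\rho^\ell,\qquad\sum_\ell2^\ell|K_\ell|\le\Gamma\rho .
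\end{equation}

\begin{lemma}\label{lem:f}
For $0\le t\le L+R$, we have $\rho^{t+5}\le|f_t|\le\rho^{t-4}$, and $f_t<0$ unless $t$ is a seed.
\end{lemma}

\begin{proof}
Only $t<L$ needs proof. The upper bound follows from \eqref{eq:Kbounds}. Since $f_L<0$, we have $f_t\le\sum_{t<\ell\le L}K_\ell$. By Lemma~\ref{lem:slots}, this sum contains a free lag $\ell\le t+4$. If $t<4R$, that lag contributes at most $-\rho^{t+4}$, while the positive terms total at most $\Gamma\rho^{7R}$. If $t\ge4R$, it contributes at most $-\rho^t$, while the positive terms total at most $\Gamma\rho^{t+1}$. In both cases, $f_t\le-\rho^{t+5}$.
\end{proof}

Let $\kappa=2^{24}-2^{22}-2^{21}+1$. The plant $\Sigma_c$ is given by
\begin{equation}\label{eq:G}
\begin{gathered}
G_i=\frac{1-N_i}{1-z}\quad(i=1,2),\\
N_1=2\rho z-\kappa\rho^{24}z^{24}+\sum_{k\ge25}2^{-k}z^k,\qquad1-N_2=(1-K)(1-N_1).
\end{gathered}
\end{equation}
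We have $N_2=N_1+K(1-N_1)$, and the $k$th coefficient of $1-N_1$ has modulus at most $2^{-k}$. Hence \eqref{eq:Kbounds} gives
\begin{equation}\label{eq:N}
\big|2^kN_{i,k}-\mathbf 1_{\{k\ge25\}}\big|\le\Gamma\rho\qquad(i=1,2,\ k\ge1).
\end{equation}
Thus $\|N_i\|<10^{-6}$, $g_{i,0}=1$, and $|g_{i,t}-1|<10^{-6}$ for all $t\geq0$.

To realize $\Sigma_c$ in the form \eqref{eq:plant}, let $\gamma=1-N_1(1)$ and $M=3L$. Then
\[
g_{1,t}=\gamma+2^{-t}\ \ (t\ge24),\qquad g_{2,t}=(1-K(1))\gamma+(1-K(2))2^{-t}\ \ (t\ge M),
\]
with positive coefficients. Take as states
\begin{equation}\label{eq:states}
u_{t-1},\ \dots,\ u_{t-M+1},\qquad\sum_{k\ge M}u_{t-k},\qquad\sum_{k\ge M}2^{M-k}u_{t-k}.
\end{equation}
These form a shift register that feeds an accumulator and a first-order lag. All matrices are rational and non-negative, $D_1=D_2=1$, and only $C_2$ depends on $c$.

\subsection{The harmful switching pattern}

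Consider $\Sigma_c$ under bang-ride control with arbitrary positive limits. By scaling all limits, we may assume that $b_1=1$. Let $\tau$ be the first time at which an output constraint is active. It is finite because $g_{i,t}\ge1/2$, and $u^{br}_t=u_{\max}$ for $t<\tau$. Define
\[
e_t=1-y_{1,t}\quad(t\in\mathbb Z),\qquad\beta=1-K(1)-b_2 .
\]
Note that $e_t=1$ for $t<0$. The two output constraints read
\begin{equation}\label{eq:constraints}
e_t\ge0,\qquad e_t\ge\beta+\sum_\ell K_\ell e_{t-\ell}.
\end{equation}

\begin{lemma}\label{lem:phase}
We have $u_t^{br}<u_{\max}$ for all $t>\tau$, and
\begin{equation}\label{eq:rec}
e_t=\Big(\beta+\sum_\ell K_\ell e_{t-\ell}\Big)^+\qquad(t\ge\tau).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=u^{br}$, and use the identity $y_{i,t}-y_{i,t-1}=u_t-(N_iu)_t$. Suppose that $|u_s|\le u_{\max}$ for $s<t$ and that output $i$ is active at time $t$. This is the case for $t=\tau$. Since $y_{i,t}\ge y_{i,t-1}$, we get $u_t\ge-\|N_i\|u_{\max}$. Since $y_{i,t+1}\le y_{i,t}$, we then get $u_{t+1}\le\|N_i\|u_{\max}<u_{\max}$. Hence an output is active at time $t+1$. By induction, one of the inequalities \eqref{eq:constraints} is tight at every $t\ge\tau$.
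\end{proof}

We say that time $t$ \emph{fires} if $t\ge\tau$ and $e_t>0$. At such a time, the second output is active. The next lemma computes the Lagrange multipliers of \eqref{eq:problem} for an arbitrary firing pattern. Testing their signs is the method of \cite[Theorem~2]{source}.

\begin{lemma}\label{lem:mult}
Let $\phi_0,\dots,\phi_T\in\{0,1\}$ and $\sigma(t)=1+\phi_t$. There are unique numbers $\lambda_0,\dots,\lambda_T$ such that every input to $\Sigma_c$ satisfies
\begin{equation}\label{eq:dual}
J_T=\sum_{k=0}^T\lambda_k\,y_{\sigma(T-k),\,T-k}.
\end{equation}
They are all non-negative unless $T\ge24$ and
\begin{equation}\label{eq:pattern}
\phi_{T-22}=\phi_{T-21}=1,\qquad\phi_T=0 .
\end{equation}
If $T\ge24$, \eqref{eq:pattern} holds, and $\phi_t=0$ for $T-20\le t\le T$, then $\lambda_{24}=-\rho^{24}$.
\end{lemma}

\begin{proof}
Since $y_i=(1-N_i)J$, comparing the coefficients of $J_{T-k}$ shows that \eqref{eq:dual} is equivalent to
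\begin{equation}\label{eq:lam1}
\lambda_0=1,\qquad\lambda_k=\sum_{j<k}N_{\sigma(T-j),\,k-j}\,\lambda_j .
\end{equation}
We can also substitute $y_2=(1-K)y_1$ and $J=\mu y_1$, where $\mu=1/(1-N_1)$. With $\psi_j=\phi_{T-j}$, comparing the coefficients of $y_{1,T-k}$ gives
\begin{equation}\label{eq:lam2}
\lambda_k=\mu_k+\sum_{j<k}\psi_jK_{k-j}\lambda_j .
\end{equation}

\emph{Indices $k\le24$.} By \eqref{eq:G}, $\mu_k=(2\rho)^k$ for $k\le23$, and $\mu_{24}=(2^{22}+2^{21}-1)\rho^{24}$. Also $K_1=0$, and $K_\ell=-\rho^\ell$ for $2\le\ell\le24$. For $l_k=\lambda_k/\rho^k$, equation \eqref{eq:lam2} therefore reads
\[
l_k=2^k-\sum_{j\le k-2}\psi_jl_j\quad(k\le23),\qquad l_{24}=2^{22}+2^{21}-1-X,\qquad X=\sum_{j\le22}\psi_jl_j .
\]
By induction, $0<l_k\le2^k$ for $k\le23$. If $\psi_{22}=0$, then $X<2^{22}$. If $\psi_{22}=1$, substituting the formulas for $l_{22}$ and $l_{21}$ gives
\[
X=2^{22}+\psi_{21}\Big(2^{21}-\sum_{j\le19}\psi_jl_j\Big).
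\]
As $l_0=1$, it follows that $l_{24}\ge0$ unless $\psi_{22}=\psi_{21}=1$ and $\psi_0=0$. It also follows that $l_{24}=-1$ in the last case of the lemma.

\emph{Indices $k\ge25$.} Let $v_j=2^j\lambda_j$ and $V_j=v_0+\dots+v_j$, and suppose that $v_0,\dots,v_{k-1}\ge0$. By \eqref{eq:N} and \eqref{eq:lam1}, $v_j\le2V_{j-1}$ for $1\le j<k$, so $V_{k-1}\le3^{24}V_{k-25}$. The same two formulas give
\[
v_k\ge V_{k-25}-\Gamma\rho V_{k-1}\ge(1-3^{24}\Gamma\rho)V_{k-25}\ge0 .\qedhere
\]
\end{proof}

\subsection{Switching under arbitrary limits}

We first separate the effect of the history before $\tau$ from that of the bias. Put
\[
\omega_j=u_{\max}\,g_{1,j}\quad(0\le j<\tau),\qquad\omega_\tau=e_{\tau-1},\qquad\omega_j=0\quad(j>\tau).
\]
Then $e_s=\sum_{j>s}\omega_j$ for every $s<\tau$. For $t\geq\tau$, the terms of the sum in \eqref{eq:rec} with $t-\ell<\tau$ therefore add up to
\[
h_t=\sum_{j=0}^\tau\omega_jf_{t-j}.
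\]
Define the unbiased sequence $q$ by
\begin{equation}\label{eq:q}
q_t=h_t+r_t,\qquad r_t=\sum_{\ell=1}^{t-\tau}K_\ell\,q^+_{t-\ell}\qquad(t\ge\tau).
\end{equation}
Since $\|K\|\le1/4$, induction gives $|e_t-q_t^+|\le2|\beta|$. Inserting this bound in \eqref{eq:rec} yields
\begin{equation}\label{eq:bias}
e_t=(q_t+\theta_t\beta)^+\quad\text{for some }\theta_t\in[\tfrac12,\tfrac32]\qquad(t\ge\tau).
\end{equation}

We call $t(i,m)=L+mP+\pi_i$, with $m\ge0$, a \emph{slot time}, and an \emph{alarm time} if $i=1$. All other times are \emph{idle}. Let
\[
a=(\rho\omega_0-\omega_1)^+,\qquad H_t=\sum_{j=0}^\tau\omega_j|f_{t-j}|,\qquad S_t=H_t+a\rho^t .
\]
The next lemma shows that the history starts either an exact copy of the network, with amplitude $a$, or nothing at all.

\begin{lemma}\label{lem:sim}
Suppose that $e_\tau=0$. Then the following statements hold for $t\ge\tau$.
\begin{itemize}
\item[1)] If $t=t(i,m)$, then $q_t^+=a\rho^t\xi_i(m)$.
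\item[2)] If $t$ is idle, then $q_t\le-\rho^6S_t$. The same holds at alarm times if $\mathcal M$ does not halt on $c$.
\item[3)] If $t'\ge t+21$, then $q_{t'}\ge-\rho^7S_t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The history.} As $e_\tau=0$, we have $\omega_\tau=y_{1,\tau}-y_{1,\tau-1}\le u_{\max}g_{1,\tau}$. Hence $\omega_j\le\frac65\omega_{j-1}$ for all $j\ge1$. If $\tau\ge2$, then also $\omega_1\ge\omega_0/2$, and so $a=0$. We claim that
\begin{equation}\label{eq:h}
h_t=(\rho\omega_0-\omega_1)\rho^t\ \text{ if $\tau\le1$ and $t$ is a seed},\qquad h_t\le-H_t/4\ \text{ otherwise.}
\end{equation}
The first case follows from \eqref{eq:f}. In the second, Lemma~\ref{lem:f} shows that a term $\omega_jf_{t-j}$ is positive only if $t-j$ is a seed. If $j\ge1$, pair this term with $\omega_{j-1}f_{t-j+1}=-2\omega_{j-1}f_{t-j}$. If $j=0$, then $\tau\ge2$, and we pair it with $\omega_1f_{t-1}=-\omega_1f_t/\rho$. The pairs are disjoint because the seeds are far apart. In each pair, the negative term is at least $5/3$ times the positive one in modulus. The sum of a pair is thus at most $-1/4$ times the sum of its moduli, which proves \eqref{eq:h}.

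If $a=0$, then $h\le0$ and $q=h$, so 1) and 2) follow from \eqref{eq:h}. Let $a>0$. Then $\tau\le1$, and $h_t=H_t=0$ for $t>L+R+1$. We prove 1) and 2) by induction on $t$. By the induction hypothesis, the earlier values $q_s^+$ vanish at idle times and are at most $8\nu a\rho^s$.

\emph{Slot times.} Let $t=t(i,m)$. No lag from an earlier slot time is free, so only the first line of \eqref{eq:K} contributes to $r_t$. For $m=0$, this gives $r_t=0$, and 1) follows from \eqref{eq:h}. For $m\ge1$, Lemma~\ref{lem:slots} gives
\begin{equation}\label{eq:step}
q_t=r_t=a\rho^t\big(W\xi(m-1)\big)_i,
\end{equation}
and 1) follows again.

\emph{Idle and alarm times $t\le L+R$.} Only lags up to $R$ contribute to $r_t$, so $r_t\le0$ and $q_t\le-H_t/4$. Moreover, $H_t\ge\omega_0|f_t|\ge a\rho^{t+5}$. Hence $S_t\le2\rho^{-5}H_t$, and 2) follows.

\emph{Idle and alarm times $t>L+R$.} It suffices to show that $r_t\le-a\rho^t$, because then $q_t\le-S_t/4$. At an alarm time of a non-halting computation, this follows from \eqref{eq:step}. If $t$ is idle, Lemma~\ref{lem:slots} provides a clock $k$ such that all lags $t-t(k,m)$ are free. When $t\le L+7R$, no positive coefficient of $K$ contributes to $r_t$, and the time $t(k,0)$ contributes at most $-a\rho^t$. When $t>L+7R$, one of the lags $t-t(k,m)$ with $m\geq0$ lies in $[4R,12R)$ and contributes $-a\rho^{t-4}$. By \eqref{eq:Kbounds}, the positive contributions total at most $\Gamma a\rho^t$. This completes the induction.

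\emph{Statement 3).} By 1), 2) and \eqref{eq:Kbounds},
\[
q_{t'}\ge-H_{t'}-\Gamma a\rho^{t'-4}\ge-\rho^{-5}S_{t'} .
\]
Lemma~\ref{lem:f}, together with $f_k=0$ for $k>L+R$, gives $|f_{k+d}|\le\rho^{d-9}|f_k|$ for all $k,d\ge0$. Hence $S_{t'}\le\rho^{t'-t-9}S_t\le\rho^{12}S_t$.
\end{proof}

\begin{lemma}\label{lem:nopattern}
Suppose that $\mathcal M$ does not halt on $c$. For any positive limits, if times $t$ and $t+1$ both fire, then so does time $t+22$.
\end{lemma}

\begin{proof}
\emph{Case 1: $e_\tau=0$.} The only consecutive slot times are $t(1,m)$ and $t(2,m)$. Hence some $s\in\{t,t+1\}$ is idle or an alarm time. Since $s$ fires, \eqref{eq:bias} and statement 2) of Lemma~\ref{lem:sim} give $\beta>\frac23\rho^6S_s\ge0$. Since $t+22\ge s+21$, statement 3) gives
\[
q_{t+22}\ge-\rho^7S_s>-\beta/2 .
\]
By \eqref{eq:bias}, time $t+22$ fires.

\emph{Case 2: $e_\tau>0$.} Let $\Omega=\max_j\omega_j$. The positive terms of any $h_s$ total at most $\Gamma\rho^L\Omega$. As $\|K\|\le1/4$, it follows from \eqref{eq:q} that $q_s^+\le\Gamma\rho^L\Omega$ for all $s\geq\tau$. At least one of $\omega_\tau$ and $\omega_{\tau-1}$ is at least $\Omega/2$, and $f_0,f_1\le-\rho^6$. Thus $h_\tau\le-\rho^7\Omega$. Since $e_\tau=\beta+h_\tau>0$, we obtain $\beta>\rho^7\Omega$.

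For $s\ge\tau+13$, Lemma~\ref{lem:f} gives $|h_s|\le2\rho^9\Omega$, and so $q_s\ge-3\rho^9\Omega>-\beta/2$. Every such $s$ fires, including $s=t+22$.
\end{proof}

\subsection{Undecidability}

\begin{theorem}\label{thm:two}
The two-output plants $\Sigma_c$, $c\in\mathbb N_0$, have rational matrices computable from $c$. They have the same state dimension and differ only in the row $C_2$. Moreover:
\begin{itemize}
\item[1)] Both impulse responses satisfy $|g_{i,t}-1|<10^{-6}$ for all $t\ge0$, and each output alone defines a selector-optimal plant.
\item[2)] If $\mathcal M$ does not halt on $c$, then $\Sigma_c$ is selector-optimal.
\item[3)] If $\mathcal M$ halts on $c$, then there are a horizon and a non-empty open set of limits for which $u^{br}$ is not optimal.
\end{itemize}
Hence it is undecidable whether a rational plant \eqref{eq:plant} with two outputs is selector-optimal.
\end{theorem}

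\begin{proof}
The realization and the bound on $g_{i,t}$ were established after \eqref{eq:G}. A constant pattern $\phi_t\equiv i-1$ never satisfies \eqref{eq:pattern}, and for this pattern \eqref{eq:lam1} gives the coefficients of $1/(1-N_i)$. By Lemma~\ref{lem:mult}, they are non-negative. Theorem~\ref{thm:one} now gives 1).

For 2), fix any limits and any horizon. Let $\phi_t=1$ exactly when $t$ fires. By Lemmas~\ref{lem:mult} and~\ref{lem:nopattern}, all $\lambda_k$ are non-negative. Every feasible input $u$ satisfies
\[
y_{\sigma(t),t}(u)\le y_{\sigma(t),t}(u^{br})\qquad(0\le t\le T).
\]
For $t\ge\tau$, this holds because the right-hand side equals the limit. For $t<\tau$, it holds because $G_1\ge0$ and $u^{br}$ has so far equalled $u_{\max}$. By \eqref{eq:dual}, $J_T(u)\le J_T(u^{br})$.

For 3), take $u_{\max}\ge2$, $b_1=1$ and $b_2=1-K(1)$. Here $b_2=1-f_0>1$, so $\tau=0$ and $e_0=0$. Also $\beta=0$, $\omega_0=1$ and $a=\rho$. Hence $e_t=q_t^+$ for $t\geq0$, and Lemma~\ref{lem:sim} gives
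\begin{equation}\label{eq:exact}
e_t=\rho^{t+1}\xi_i(m)\ \text{ if }t=t(i,m),\qquad q_t<0=e_t\ \text{ if $t\geq0$ is idle.}
\end{equation}
Let $t^\star=t(1,m^\star)$ and $T=t^\star+22$. Within $[T-24,T]$, the times $t^\star$ and $t^\star+1$ fire, and all other times are idle. By Lemma~\ref{lem:mult}, $\lambda_{24}=-\rho^{24}$.

The slacks of the two outputs are $e_t$ and $e_t-q_t$. By \eqref{eq:exact} and Lemma~\ref{lem:phase}, output $\sigma(t)$ is therefore the only active constraint at each $t\in[T-24,T]$. Define an input $u$ recursively by
\[
y_{\sigma(t),t}(u)=y_{\sigma(t),t}(u^{br})-\delta\,\mathbf 1_{\{t=T-24\}}\qquad(0\le t\le T).
\]
It agrees with $u^{br}$ before time $T-24$, and it is feasible for small $\delta>0$. By \eqref{eq:dual}, $J_T(u)=J_T(u^{br})+\delta\rho^{24}$.

Finally, $J_T(u^{br})$ is continuous in the limits. So is the optimal value of \eqref{eq:problem}, since it is finite and concave on the open positive orthant. The strict gap thus persists on an open set of limits.
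\end{proof}

\begin{corollary}\label{cor}
For rational plants with two outputs, selector-optimality is complete among co-recursively enumerable properties. Every recursively enumerable set of selector-optimal plants omits infinitely many selector-optimal plants $\Sigma_c$. No computable function of the plant bounds the first horizon at which optimality fails for some limits.
\end{corollary}

\begin{proof}
By the continuity just used, any failure of optimality also occurs at rational limits, where a linear program detects it. The plants that are not selector-optimal are therefore recursively enumerable, and Theorem~\ref{thm:two} gives completeness. An enumerable set that omitted only finitely many selector-optimal $\Sigma_c$ would make both halting and non-halting enumerable, and hence decidable. For a fixed horizon, optimality for all limits is a sentence of linear real arithmetic, which is decidable. A computable bound on the horizon would thus also decide halting.
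\end{proof}

The second statement covers every sufficient condition that is proved by exhibiting a finite, checkable object, such as a rational invariant cone, a solution of a linear matrix inequality, or a sum-of-squares identity of any degree.

\section{THE SIZE OF THE LOSS}\label{sec:three}

The improvement found in Theorem~\ref{thm:two} is tiny, so one might hope to decide approximate optimality instead. We now show that this also fails when there is a third output and the limits are prescribed. Let
\[
\tilde K=8\Big(-z+z^2-z^3-\sum_{k=1}^{2L}\rho^kz^{k+2}\Big),\qquad G_3=(1-\tilde K)G_1 .
\]
Then $g_{3,0}=1$ and $g_{3,t}\ge g_{1,t}+8(g_{1,t-1}-g_{1,t-2})>0$. For $t\ge M$,
\[
g_{3,t}=(1-\tilde K(1))\gamma+(1-\tilde K(2))2^{-t},
\]
where $\tilde K(1)$ and $\tilde K(2)$ are negative. Hence $G_3$ is realized on the states \eqref{eq:states} by a non-negative rational row $C_3$ that does not depend on $c$.

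\begin{theorem}\label{thm:three}
Add the output $G_3$ to $\Sigma_c$, and take $b=(1,\,1-K(1),\,1-\tilde K(1))$ and any $u_{\max}\ge10$. If $\mathcal M$ does not halt on $c$, then $u^{br}$ is optimal at every horizon. If $\mathcal M$ halts on $c$, then $J_T(u^{br})\le-u_{\max}/5$ for some $T$, although $u=0$ is feasible. No algorithm distinguishes these two cases.
\end{theorem}

\begin{proof}
With $E_t=\sum_{k=1}^{2L}\rho^ke_{t-k}$, the third constraint reads
\begin{equation}\label{eq:third}
e_{t+2}\ge8\,(e_t-e_{t-1}-e_{t+1}-E_t)\qquad(t\ge-2).
\end{equation}
Consider the two-output trajectory \eqref{eq:exact}, which is valid whether or not $\mathcal M$ halts. For $t<0$, the right-hand side of \eqref{eq:third} is non-positive because $e_t=e_{t-1}$. For $t\ge0$, we have $E_t\ge\rho^{t+1}$. Indeed, this amount is contributed by $e_{-1}$ if $t<2L$, and by the most recent clock time if $t\ge2L$. Thus \eqref{eq:third} holds whenever $e_t\le\rho^{t+1}$.

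If $\mathcal M$ does not halt, this is true for all $t\geq0$. The third constraint then leaves $u^{br}$ unchanged, and $u^{br}$ remains optimal on the smaller feasible set.

If $\mathcal M$ halts, the trajectory is unchanged up to time $t^\star+1$. Call $t$ a \emph{spike} if $e_t>0$ and
\[
e_{t-1}+e_{t+1}+E_t\le e_t/2 .
\]
We have $e_{t^\star}=8\nu\rho^{t^\star+1}$, $e_{t^\star-1}=0$ and $e_{t^\star+1}=\rho^{t^\star+2}$. As $t^\star>2L=3P$, we also have $E_{t^\star}\le3\nu\rho^{t^\star+1}$. Hence $t^\star$ is a spike.

Suppose that $e_t\le u_{\max}/3$ for all $t$. Then $|y_{1,t}|\le u_{\max}/3$. Since $u^{br}=(1-z)\mu y_1$ and $\|\mu-1\|\le10^{-2}$, the input limit is never active. Each $e_t$ therefore equals the largest of its three lower bounds in \eqref{eq:constraints} and \eqref{eq:third}.

Let $t$ be a spike. By \eqref{eq:third}, $e_{t+2}\ge4e_t$. The third lower bound on $e_{t+3}$ is at most $8(e_{t+1}-e_{t+2})<0$. By \eqref{eq:Kbounds}, the second is at most $\Gamma\rho^3E_t\le e_t/2$. Thus $e_{t+3}\le e_t/2$. In addition, $E_{t+2}\le\rho e_{t+1}+\rho^2(e_t+E_t)\le e_t$. It follows that
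\[
e_{t+1}+e_{t+3}+E_{t+2}\le2e_t\le e_{t+2}/2,
\]
so $t+2$ is a spike. Hence $e_{t^\star+2k}\ge4^ke_{t^\star}$ for all $k$, which contradicts the assumed bound.

There is thus a first $T$ with $e_T>u_{\max}/3$. At this horizon,
\[
J_T=(\mu y_1)_T\le1-\frac{u_{\max}}3+10^{-2}\,\frac{u_{\max}}3\le-\frac{u_{\max}}5 .\qedhere
\]
\end{proof}

\section{IMPLICATIONS FOR FAST CHARGING}\label{sec:battery}

If $u$ is the current and $y$ is the voltage above its rest value, then $J_T$ is the delivered charge and \eqref{eq:selector} is the CCCV protocol. For a cell model of the form \eqref{eq:plant}, Theorem~\ref{thm:one} says that CCCV from rest maximizes the charge for all limits and deadlines exactly when the current after a voltage step never reverses. Suppose that the model consists of an integrator with positive gain and exponentially stable modes, as equivalent-circuit models do. Then retuning the two limits cannot change whether CCCV is optimal for all deadlines.

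Two outputs arise, for example, when two cells in series have separate voltage limits. Theorem~\ref{thm:two} shows that checking the outputs one at a time is then not enough. It also shows how close the difficulty lies to the class covered by \cite[Theorem~3]{source}. By \eqref{eq:N}, both impulse responses of $\Sigma_c$ are within $\Gamma\rho$ of a fixed non-increasing sequence, and $\rho$ can be arbitrarily small.

The plants $\Sigma_c$ have a very large dimension and finely tuned coefficients, and they are not models of physical cells. The theorems limit what a general criterion can achieve. They leave room for complete criteria within structured model classes, and for any given horizon and limits, \eqref{eq:problem} is still a linear program.

\section{CONCLUSIONS}\label{sec:end}

We studied when bang-ride control maximizes the total input of a positive linear plant from rest, for all positive constant limits and all horizons. For one output, this happens exactly when the inverse plant has a non-negative step response. For two outputs, the property is undecidable in a fixed dimension, even if it holds for each output separately. No algorithmic test can therefore be both necessary and sufficient on any class of monotone optimal control problems that contains these plants. The smallest dimension at which undecidability appears remains to be determined.

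\end{document}
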